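# DIFFERENTIATION OF CONVEX OPERATORS UNDER THE INTEGRAL SIGN: THE NONSEPARABLE CASE

Claude

*Autonomous unpublished manuscript*

We ask for which order complete Banach lattices the order directional derivative of a convex operator commutes with the Bochner integral. If the lattice has a separable order dense sublattice, this happens exactly when its order continuous functionals separate points, and the same condition governs Rademacher's theorem for order Lipschitz mappings. For lattices with a strictly positive functional, both characterizations are independent of ZFC. A scalar form of the first one is equivalent to the nonexistence of medial limits.

**1. Introduction.** The directional derivative of an integral of real convex functions is the integral of their directional derivatives. For convex mappings into an order complete vector lattice $Y$, Valadier [19] defined the directional derivative as an order limit. Papageorgiou [16, Proposition 3.1] then obtained the formula

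$$(*)\qquad \Big(\int_\Omega f_\omega\,d\mu\Big)'(x;h)=\int_\Omega f'_\omega(x;h)\,d\mu$$

for separable order complete Banach lattices $Y$. Separability is presented there as a matter of convenience. For the range space it is more than that: it makes the norm order continuous, so that the derivatives are norm limits. We will see that without it an average of differentiable convex mappings can have a corner.

So we ask which $Y$ have the *interchange property*, meaning that $(*)$ holds on every probability space whenever its right side exists. The $o$-Lipschitz mappings of [16] suggest a companion question. Which $Y$ have the *Rademacher property*, meaning that all such mappings from $R^d$ to $Y$ are almost everywhere order differentiable?

Say that $Y$ is *of measure type* if it has the countable sup property and its order continuous functionals separate points. Such lattices have both properties (Theorem 3.1). Our subject is the converse.

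(a) If $Y$ has a separable order dense sublattice, each property characterizes measure type. So does the constancy of $o$-Lipschitz curves with zero order derivative (Theorem 5.1).

(b) If $\mathfrak u<\mathfrak g$, each property characterizes measure type among lattices with a strictly positive functional. Under the P-ideal dichotomy and $\aleph_1=\mathfrak u<\mathfrak g$, the Rademacher property characterizes it among all order complete Banach lattices (Theorem 5.2).

(c) If a medial limit exists, some lattice has both properties and a strictly positive functional, but no nonzero order continuous functional (Theorem 6.1).

(d) The positive functionals under which $(*)$ always holds as a scalar identity are just the $\sigma$-order continuous ones, for every $Y$, if and only if there is no medial limit (Theorem 6.2).

The closest earlier work concerns Boolean algebras. Building on Christensen [5] and Shelah [17], Farah and Zapletal [7] showed that random forcing is the only suitably definable ccc forcing adding a single real that does not make the ground model reals null. The Boolean content of (a) is of this kind, although we prove it directly. In (b) there is no definability assumption, and (c) shows that an additional axiom is then needed. The statement about curves in (a) is an order analog of Kalton's theorem on curves with zero derivative [11]. Other borrowed ideas are credited where they are used.

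**2. Preliminary material.** Throughout, $Y$ is an order complete Banach lattice, $\lambda$ is Lebesgue measure, and probability spaces are complete. We write $M\subseteq^*M'$ when $M\setminus M'$ is finite.

For $e>0$ we identify the ideal generated by $e$ with $C(K_e)$, where $K_e$ is compact and extremally disconnected and $e$ is the constant $1$. The components of $e$ form the complete Boolean algebra $B_e$ of clopen sets. A *partition* of $e$ is a disjoint sequence in $B_e$ with supremum $e$; zero terms are allowed.

Every bounded Borel function $v$ on $K_e$ agrees off a meager set with a unique $\pi v\in C(K_e)$, and $\pi$ is linear and positive. A uniformly bounded sequence in $C(K_e)$ $o$-converges to $y$ if and only if it converges to $y$ pointwise off a meager set.

The countable sup property says that every $B_e$ is ccc. It holds if $Y$ has a strictly positive functional. The lattice $Y$ is of measure type exactly when every $B_e$ is a *measure algebra*, that is, carries a strictly positive countably additive probability. One direction is an exhaustion argument. The other is the fact that the associate space of a Banach function space separates points [21].

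A ccc algebra $B_e$ is *weakly distributive* if, given countably many partitions, every nonzero element dominates a nonzero element that meets only finitely many members of each. A *Maharam submeasure* is a strictly positive, monotone, subadditive function $\tau$ with $\tau(b_n)\to0$ whenever $b_n\downarrow0$. We will use the following results.

(K1) A weakly distributive complete Boolean algebra with a strictly positive finitely additive probability is a measure algebra [12], [8, 391D].

(K2) Let $\mathcal E\subseteq B_e$ and $\delta>0$. Either some finitely additive probability is at least $\delta$ on $\mathcal E$, or there are $c_1,\dots,c_N\in\mathcal E$, not necessarily distinct, with $\sum c_i\le\delta Ne$ [12].

(P) Under the P-ideal dichotomy PID of [18], every weakly distributive ccc complete Boolean algebra carries a Maharam submeasure [1], [20].

(T) If $\mathcal C\subseteq2^{\mathbb N}$ is comeager, there are a set $M_0$ and a partition of $\mathbb N$ into finite intervals such that $\mathcal C$ contains every set agreeing with $M_0$ on infinitely many of the intervals [3, §5].

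The cardinal $\mathfrak u$ is the least size of a base of a free ultrafilter on $\mathbb N$. A family of infinite subsets of $\mathbb N$ is *groupwise dense* if it is closed under passing to infinite almost subsets and, for each partition into finite intervals, contains a union of infinitely many of them. The cardinal $\mathfrak g$ is the least number of such families with empty intersection.

A free ultrafilter with a base of size less than $\mathfrak g$ is a P-point: for any countably many of its members, some member is almost contained in all of them. The inequality $\mathfrak u<\mathfrak g$ is consistent with ZFC. For these facts see [2], [3].

**3. Integral operators and $o$-Lipschitz mappings.** Let $X$ be a real vector space. As in [16], $f'(x;h)$ denotes the common $o$-limit of $(f(x+r_nh)-f(x))/r_n$ along all sequences $r_n\downarrow0$, when it exists. For convex $f\colon X\to Y$ it is the infimum of these quotients.

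A *convex integrand* is a mapping $f\colon\Omega\times X\to Y$, on a probability space, that is convex in $x$ and Bochner integrable in $\omega$. We put $I_f(x)=\int f_\omega(x)\,d\mu$.

DEFINITION 3.1. $Y$ has the *interchange property* if $(*)$ holds for every convex integrand and all $x,h$ for which $\omega\mapsto f'_\omega(x;h)$ is Bochner integrable. A positive functional $\phi$ is *admissible* if, for all $f,x,h$, the function $\omega\mapsto\phi(f'_\omega(x;h))$ is integrable with integral $\phi(I_f'(x;h))$.

If the admissible functionals separate points, then $Y$ clearly has the interchange property.

LEMMA 3.1. *If $g_N\colon\Omega\to Y_+$ is a decreasing sequence of Bochner integrable mappings, then there is a convex integrand on $\Omega\times R$, vanishing for $x\le0$, such that*

$$f'_\omega(0;1)=\inf_N g_N(\omega),\qquad I_f'(0;1)=\inf_N\int g_N\,d\mu .$$

*Moreover, a positive functional $\phi$ is admissible if and only if $\int\phi(\inf g_N)\,d\mu$ exists and equals $\phi(\inf\int g_N\,d\mu)$ for all such sequences.*

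*Proof.* Let $L_1=[1/2,\infty)$ and $L_N=[2^{-N},2^{-N+1})$ for $N\ge2$. For $x>0$ put

$$f_\omega(x)=\sum_N\lambda([0,x]\cap L_N)\,g_N(\omega).$$

The series converges pointwise and in $L_1(\Omega;Y)$. The slopes are positive and increase with $x$, so $f_\omega$ is convex. For $0<x\le2^{-N+1}$ we have $\inf_n g_n(\omega)\le f_\omega(x)/x\le g_N(\omega)$, which gives the first formula. The mapping $I_f$ has the same form with coefficients $\int g_N$, which gives the second.

These formulas prove the necessity of the last condition. For sufficiency, apply it to

$$g_N(\omega)=N\big[f_\omega(x+h/N)-f_\omega(x)\big]-\big[f_\omega(x)-f_\omega(x-h)\big].\qquad\square$$

DEFINITION 3.2. A mapping $p\colon R^d\to Y$ is *$o$-Lipschitz with constant $e$* if $|p(x)-p(z)|\le\|x-z\|e$ for all $x,z$. It is *$o$-differentiable* at $x$ if $p'(x;\cdot)$ exists and is linear. $Y$ has the *Rademacher property* if, for every $d$, all such mappings are $o$-differentiable outside a null set.

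For $E\subseteq R^d\times K_e$ we write $E^s\subseteq R^d$ and $E_x\subseteq K_e$ for its sections.

LEMMA 3.2. *Suppose that, for every $E$ in the product of the Borel $\sigma$-algebras with all $E^s$ null, $E_x$ is meager for almost all $x$. Then every $o$-Lipschitz $p\colon R^d\to Y$ with constant $e$ is almost everywhere $o$-differentiable.*

*Proof.* We may assume $p(0)=0$. The function $p_s(x)=p(x)(s)$ is $1$-Lipschitz in $x$ and continuous in $s$, hence jointly measurable. Let $E$ be the set of $(x,s)$ such that $p_s$ is not differentiable at $x$. It is described by countably many conditions on difference quotients with rational increments, so it belongs to the product $\sigma$-algebra. Each $E^s$ is null by Rademacher's theorem.

If $E_x$ is meager, then $p'(x;h)=\pi(s\mapsto\nabla p_s(x)\cdot h)$ for all $h$, where the gradient is taken to be $0$ on $E_x$. □

THEOREM 3.1. *Every positive $\sigma$-order continuous functional is admissible. If $Y$ is of measure type, then it has the interchange and Rademacher properties.*

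*Proof.* The first statement follows from Lemma 3.1 and monotone convergence. It gives the interchange property for lattices of measure type.

If $\nu$ is a strictly positive countably additive probability on $B_e$, then $S\mapsto\nu(\pi1_S)$ is a Borel measure on $K_e$ whose null Borel sets are the meager ones. Fubini's theorem gives the hypothesis of Lemma 3.2. □

**4. Null covers.** Nearly all our counterexamples come from one device. In the language of forcing, it is a name for a null set.

DEFINITION 4.1. A *null cover at $e>0$* consists of partitions $(a_{k,n})_n$ of $e$, for $k\ge1$, and open sets $C_{k,n}\subseteq R$ with $\lambda(C_{k,n})\le2^{-k}$. Put

$$b_k(t)=\bigvee\{a_{k,n}\colon t\in C_{k,n}\}.$$

The cover *catches* $t$ if $\bigvee_{k>l}b_k(t)=e$ for every $l$.

We need an explicit form of the classical construction of a Lipschitz function with no derivative on a given null set. Let $u\ge0$ be measurable on $R$, with $\int u\le1$. Let $O_j$ be the union of the bounded open intervals on which the mean of $u$ exceeds $10^j$. Put

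$$\theta=\sum_{j\ge1}(-1)^j1_{O_j\setminus O_{j+1}},\qquad F_u(t)=\int_0^t\theta\,d\lambda .$$

LEMMA 4.1. *If $u(r)\to\infty$ as $r\to t$, then the sequence $n[F_u(t+1/n)-F_u(t)]$ diverges.*

*Proof.* A compact part of a component $J$ of $O_j$ is covered by finitely many of the defining intervals, with no point in three of them. Hence

$$10^j\lambda(J)\le2\int_Ju,\qquad \lambda(O_j)\le2\cdot10^{-j}.$$

The point $t$ belongs to every $O_j$. Let $b$ be the right endpoint of its component in $O_j$, and $a$ the left endpoint of its component in $O_{j+1}$. Since $b\notin O_j$, we have $\int_a^bu\le10^j(b-a)$.

The set $O_{j+1}\cap(a,b)$ is a union of components of $O_{j+1}$, so its measure is at most $(b-a)/5$. It contains $(a,t)$, and therefore $\lambda(O_{j+1}\cap(t,b))\le(b-t)/5$. On the rest of $(t,b)$ we have $\theta=(-1)^j$. Thus

$$(-1)^j\,\frac{F_u(b)-F_u(t)}{b-t}\ge\frac35,\qquad 0<b-t\le2\cdot10^{-j}.$$

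So $F_u$ has no right derivative at $t$. For a Lipschitz function, convergence of the quotients along $1/n$ would imply that it has one. □

THEOREM 4.1. *If a null cover at $e$ catches every point of a set $T\subseteq[0,1]$ of outer measure $1$, then the following exist.*

(1) *A convex integrand on $T\times R$, where $T$ carries the trace of $\lambda$, such that $f'_t(0;\pm1)=0$ for all $t\in T$, while $I_f'(0;-1)=0$ and $I_f'(0;1)\ge e/2$.*

(2) *An $o$-Lipschitz $p\colon R\to Y$ such that $p'(t;1)$ exists at no $t\in T$.*

(3) *An $o$-Lipschitz $q\colon R\to Y$ with $q(1)-q(0)\ge e/2$ and $q'(t;\pm1)=0$ for all $t\in T\cup(R\setminus[0,1])$.*

*Proof.* (1) The simple functions

$$g_N(t)=e-\bigvee\{a_{k,n}\colon 2\le k\le N,\ n\le N,\ t\in C_{k,n}\}$$

decrease to $0$ at every point of $T$. On the other hand,

$$\int_Tg_N\ge e-\sum_{k=2}^N2^{-k}\sum_{n\le N}a_{k,n}\ge e/2 .$$

Now apply Lemma 3.1.

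(2) For $s\in K_e$ let $u_s(r)=\sum_{k,n}a_{k,n}(s)1_{C_{k,n}}(r)$. Then $\int u_s\le1$. If $t\in T$, each open set $\bigcup\{a_{k,n}\colon k>l,\ t\in C_{k,n}\}$ is dense in $K_e$. So for all $s$ outside a meager set, $u_s(r)\to\infty$ as $r\to t$.

Intervals with rational endpoints suffice to define the sets $O_j$. Hence the function $\theta$ associated with $u_s$ is jointly measurable, and $s\mapsto F_{u_s}(t)$ is Borel. Put $p(t)=\pi(s\mapsto F_{u_s}(t))$. This mapping is $o$-Lipschitz with constant $e$. For $t\in T$, Lemma 4.1 shows that $n[p(t+1/n)-p(t)]$ diverges pointwise off a meager set, so it has no $o$-limit.

(3) Let $q_s(t)=\int_0^t1_{[0,1]}(1-u_s/2)^+\,d\lambda$ and $q(t)=\pi(s\mapsto q_s(t))$. Each $q_s$ is $1$-Lipschitz, $q_s(0)=0$ and $q_s(1)\ge1/2$. If $t\in T$ or $t\notin[0,1]$, then $q_s$ is constant near $t$ for all $s$ outside a meager set. □

PROPOSITION 4.1. *If $\mathfrak u=\aleph_1$ and $Y$ has the Rademacher property, then $Y$ has the countable sup property.*

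*Proof.* Take an ultrafilter base $\{M_\alpha\colon\alpha<\omega_1\}$. Let $N_\alpha$ be the null set of those $t\in[0,1]$ whose binary digits are constant on $M_\alpha$. These sets cover $[0,1]$. Apply Lemma 4.1 to a sum of indicators of small open neighborhoods of $N_\alpha$. We get a $1$-Lipschitz function $F_\alpha$, with $F_\alpha(0)=0$, whose quotients along $1/n$ diverge on $N_\alpha$.

Suppose that some $B_e$ contains disjoint nonzero elements $a_\alpha$, $\alpha<\omega_1$. Let $p(t)\in C(K_e)$ equal $F_\alpha(t)$ on $a_\alpha$ and vanish on $e-\bigvee a_\alpha$. Then $p$ is $o$-Lipschitz, and $p'(t;1)$ exists at no point of $[0,1]$. □

**5. The converse theorems.** For the next three lemmas, assume that $Y$ has the countable sup property and that some $B_e$ is not weakly distributive. After replacing $e$ by a component, we have partitions $(a_{k,n})_n$ of $e$ such that, whenever $0<y\le e$, the set

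$$A_k(y)=\{n\colon y\wedge a_{k,n}\ne0\}$$

is infinite for some $k$. Define

$$\mathcal S=\{M\subseteq\mathbb N\colon\text{ for some }0<y\le e,\ A_k(y)\subseteq^*M\text{ for all }k\}.$$

This family consists of infinite sets and is closed under almost supersets.

LEMMA 5.1. (1) *$\mathcal S$ contains no uncountable almost disjoint family.*

(2) *Let $\rho\colon\mathbb N\to\mathbb N$ be finite-to-one, let $D_{k,j}$ be open sets of measure at most $2^{-k}$, and put $C_{k,n}=D_{k,\rho(n)}$. Suppose that $\mathbb N\setminus\rho^{-1}(A)\notin\mathcal S$ and that $A\subseteq^*\{j\colon t\in D_{k,j}\}$ for every $k$. Then this null cover catches $t$.*

*Proof.* (1) If $y,y'$ witness that two almost disjoint sets belong to $\mathcal S$, then every $A_k(y\wedge y')$ is finite. So $y\wedge y'=0$, and the countable sup property applies.

(2) Suppose that $b=e-\bigvee_{k>l}b_k(t)\ne0$. Choose $0<y\le b$ lying below a single member of each of the first $l$ partitions. For $k\le l$, the set $A_k(y)$ is a singleton. For $k>l$, every $n\in A_k(y)$ satisfies $t\notin D_{k,\rho(n)}$, so $A_k(y)\cap\rho^{-1}(A)$ is finite. Thus $y$ witnesses $\mathbb N\setminus\rho^{-1}(A)\in\mathcal S$, a contradiction. □

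LEMMA 5.2. *If $Y$ has a separable order dense sublattice, then some null cover catches every point of $[0,1]$.*

*Proof.* Let $Z$ be the closure of that sublattice. The witnesses for $\mathcal S$ may be taken in the Polish space $\{z\in Z\colon0<z\le e\}$. Since $z\mapsto z\wedge a_{k,n}$ is continuous, $\mathcal S$ is analytic. It is invariant under finite changes, so either $\mathcal S$ or its complement is comeager. Apply (T) to that set, obtaining intervals $J_j$.

If $\mathcal S$ were comeager, it would contain every union of infinitely many $J_j$, contrary to Lemma 5.1(1). So the complement is comeager, and no set that misses infinitely many $J_j$ belongs to $\mathcal S$. Let $\rho=j$ on $J_j$. Then $\mathbb N\setminus\rho^{-1}(A)\notin\mathcal S$ for every infinite $A$.

Enumerate the rationals of $[0,1]$ as $r_j$. Let $D_{k,j}$ be the open interval of length $2^{-k}$ centered at $r_j$. Given $t\in[0,1]$, choose an infinite $A$ along which $r_j\to t$, and use Lemma 5.1(2). □

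The first half of the next proof is the groupwise density argument behind Laflamme's trichotomy [13]; see also [3]. Larson [14] used the related filter dichotomy to exclude medial limits.

LEMMA 5.3. *If $\mathfrak u<\mathfrak g$, then some null cover catches every point of a subset of $[0,1]$ of outer measure $1$.*

*Proof.* Let $\mathcal U$ be a free ultrafilter with a base $\mathcal B$ of size less than $\mathfrak g$. For $V\in\mathcal B$ and an infinite set $Z=\{z_1<z_2<\cdots\}$, let $M(V,Z)$ be the union of those intervals $[z_j,z_{j+1})$ that miss $V$. We claim that

$$\mathcal G_V=\{Z\colon M(V,Z)\notin\mathcal S\}$$

is groupwise dense.

It is closed under infinite almost subsets, because $Z'\subseteq^*Z$ implies $M(V,Z')\subseteq^*M(V,Z)$. Given an interval partition, merge consecutive members into intervals $J_i$ that all meet $V$. For an infinite set $L$ of even numbers, put $Z_L=\bigcup_{i\in L}J_i$. An interval that starts in $J_i$ and misses $V$ lies in $J_i\cup J_{i+1}$. Hence

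$$M(V,Z_L)\subseteq\bigcup_{i\in L}(J_i\cup J_{i+1}).$$

When $L$ runs through an uncountable almost disjoint family, the sets on the right are almost disjoint. By Lemma 5.1(1), one of them is not in $\mathcal S$. This proves the claim.

Choose $Z\in\bigcap_{V\in\mathcal B}\mathcal G_V$. Put $\rho=j$ on $[z_j,z_{j+1})$ and $\rho=1$ below $z_1$. The free ultrafilter $\mathcal W=\{A\colon\rho^{-1}(A)\in\mathcal U\}$ is generated by the sets $\rho(V)$, so it is a P-point. If $A\in\mathcal W$, then $\rho^{-1}(A)$ contains some $V\in\mathcal B$, and its complement is almost contained in $M(V,Z)$. Thus

$$\mathbb N\setminus\rho^{-1}(A)\notin\mathcal S\qquad\text{for all }A\in\mathcal W.$$

Now divide the positions of the binary digits into blocks indexed by pairs $(k,j)$, the block $(k,j)$ having $k$ elements. Apart from countable sets, this identifies $([0,1],\lambda)$ with the compact group $\prod_kG_k$ and its Haar measure, where $G_k=(\mathbb Z_2^k)^{\mathbb N}$. Let $D_{k,j}$ be the interior of the set of $t\in[0,1]$ whose digits in block $(k,j)$ all vanish. Its measure is $2^{-k}$.

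The subgroup $T_k=\{x\in G_k\colon\{j\colon x_j=0\}\in\mathcal W\}$ has finite index, so it is not null. It is invariant under finite changes, so it has outer measure $1$ by the zero-one law.

It follows that $\prod_kT_k$ meets every compact set $F$ of positive measure. Indeed, by Fubini's theorem we can choose $x^1\in T_1$, $x^2\in T_2,\dots$ so that the successive sections of $F$ have positive measure. Since $F$ is closed, $(x^k)_k\in F$.

Let $T\subseteq[0,1]$ correspond to $\prod_kT_k$, with the dyadic rationals removed. It has outer measure $1$. For $t\in T$, all the sets $\{j\colon t\in D_{k,j}\}$ belong to $\mathcal W$. Some $A\in\mathcal W$ is almost contained in each of them, and Lemma 5.1(2) applies. □

The weakly distributive case rests on an argument due to Christensen [5]; see also [7]. We give it in the form we need.

LEMMA 5.4. *If $B_e$ is ccc and carries a Maharam submeasure $\tau$, but is not a measure algebra, then some null cover catches every point of $[0,1]$.*

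*Proof.* Remove a maximal disjoint family of nonzero components $c$ for which $B_c$ is a measure algebra. This family is countable, so a nonzero component remains. Call it $e$ again. Now $B_e$ carries no nonzero finite countably additive measure, since such a measure is strictly positive on its carrier.

Fix $k$ and let $\mathcal E=\{b\colon\tau(e-b)\le2^{-k}\}$. Suppose that a finitely additive probability $\nu$ is at least $\delta>0$ on $\mathcal E$. Its countably additive part has total mass $\inf\sum_n\nu(b_n)$, the infimum being over the partitions of $e$. The partial sums of any partition eventually lie in $\mathcal E$. So this mass is at least $\delta$, which is impossible.

By (K2), there are $c_1,\dots,c_N\in\mathcal E$ with $\sum c_i\le2^{-k-1}Ne$. Let the $a_{k,n}$ be the atoms of the algebra they generate. Cover $[0,1]$ by open intervals $V_1,\dots,V_N$ of length $2/N$, and put

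$$C_{k,n}=\bigcup\{V_i\colon a_{k,n}\le c_i\}.$$

Then $\lambda(C_{k,n})\le2^{-k}$. For $t\in V_i$ we have $b_k(t)\ge c_i$. Hence $\tau(e-b_k(t))\le2^{-k}$ for all $k$ and all $t\in[0,1]$. Since $\tau$ is strictly positive, every such $t$ is caught. □

Our first characterization needs no additional axioms.

THEOREM 5.1. *If $Y$ has a separable order dense sublattice, then the following are equivalent.*

(1) *The order continuous functionals separate the points of $Y$.*

(2) *$Y$ has the interchange property.*

(3) *$Y$ has the interchange property for Lebesgue measure on $[0,1]$.*

(4) *$Y$ has the Rademacher property.*

(5) *For every $o$-Lipschitz $p\colon R\to Y$, the derivative $p'(t;1)$ exists at some $t\in[0,1]$.*

(6) *Every $o$-Lipschitz $q\colon R\to Y$ whose $o$-derivative is zero everywhere is constant.*

*Proof.* Take a dense sequence in the positive cone of the sublattice, and positive norming functionals $\phi_i$ of norm one for its terms. Then $\sum2^{-i}\phi_i$ is strictly positive on $Y$. So $Y$ has the countable sup property, and (1) says that $Y$ is of measure type.

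If (1) holds, Theorem 3.1 gives (2)–(5). We get (6) by composing $q$ with order continuous functionals.

If (1) fails, some $B_e$ is not a measure algebra. By (K1) it is not weakly distributive. Lemma 5.2 and Theorem 4.1, with $T=[0,1]$, then refute (2)–(6). □

REMARK. The theorem applies to the Dedekind completion of any separable Banach lattice. In the completion of $C[0,1]$, which has no nonzero order continuous functional, formula $(*)$ fails already for Lebesgue measure.

THEOREM 5.2. *Assume $\mathfrak u<\mathfrak g$. Suppose either that $Y$ has a strictly positive functional, or that PID holds and $Y$ has the countable sup property. Then the following are equivalent.*

(1) *$Y$ is of measure type.*

(2) *$Y$ has the interchange property.*

(3) *$Y$ has the Rademacher property.*

*If PID holds and $\aleph_1=\mathfrak u<\mathfrak g$, then* (1) *and* (3) *are equivalent for every $Y$.*

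*Proof.* By Theorem 3.1, (1) implies (2) and (3). Suppose that some $B_e$ is not a measure algebra. If it is not weakly distributive, Lemma 5.3 applies. If it is weakly distributive, then (K1) excludes a strictly positive functional, so PID holds and (P) and Lemma 5.4 apply. In both cases Theorem 4.1 refutes (2) and (3). The last statement now follows from Proposition 4.1. □

REMARK. The integrand obtained from Lemma 5.3 lives on a possibly nonmeasurable subset of $[0,1]$. We do not prove that Lebesgue measure alone suffices in Theorem 5.2(2).

The strongest hypothesis above is obtained by combining standard iteration theorems.

PROPOSITION 5.1. *If a supercompact cardinal is consistent with ZFC, then so is PID together with $\aleph_1=\mathfrak u<\mathfrak g$.*

*Proof.* Start from CH and a supercompact $\kappa$ with a Laver function $\ell$. Iterate with countable support for $\kappa$ steps. At an inaccessible stage $\alpha$, use $\ell(\alpha)$ if it names a proper forcing that adds no reals. At all other stages use Miller forcing.

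Baumgartner's argument [10, Chapter 31] gives $\kappa=\aleph_2=2^{\aleph_0}$, and the forcing axiom for $\aleph_1$ dense sets in proper forcings that add no reals. The forcings used for PID in [18] are of this kind, so PID holds.

Each iterand is proper and preserves P-points, hence so does the iteration [4], [3]. A ground model P-point therefore witnesses $\mathfrak u=\aleph_1$.

Finally, take $\aleph_1$ groupwise dense families in the extension. The iteration is $\kappa$-cc, and no new reals first appear at stages of cofinality $\omega_1$. By closing off, we find such a stage where the traces of all the families belong to the intermediate model and are groupwise dense there. The Miller real added at that stage yields an infinite set almost contained in a member of each trace [2]. It belongs to all the families, so $\mathfrak g=\aleph_2$. □

**6. Medial limits and independence.** We now show that Theorem 5.2 is not provable in ZFC.

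DEFINITION 6.1. A *medial limit* is a positive linear functional $m$ on $\ell_\infty$ that extends the limit and has the following property. For every uniformly bounded sequence of measurable functions $c_n$ on a probability space, $\omega\mapsto m((c_n(\omega))_n)$ is measurable and has integral $m((\int c_n)_n)$.

Medial limits exist under CH, by a theorem of Mokobodzki [15], and under Martin's axiom [8, §538]. Suppose that $m$ is one. Let $\Gamma$ be the tree of finite sequences of positive integers, and define

$$(Pu)(\sigma)=m\big((u(\sigma^\frown n))_n\big),\qquad H=\{u\in\ell_\infty(\Gamma)\colon Pu=u\},$$

with the pointwise order and the supremum norm.

The members of $H$ are the bounded harmonic functions of a finitely additive random walk in the spirit of Dubins and Savage [6]. The transfinite iteration below resembles the rank arguments for preservation of outer measure by Laver type forcings; see [9] for recent results on these.

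LEMMA 6.1. *$H$ is an order complete Banach lattice with strong unit $1$. It has a strictly positive functional and no nonzero $\sigma$-order continuous functional.*

*Proof.* For $w\in\ell_\infty(\Gamma)$ with $Pw\le w$, put $w^0=w$ and $w^{\alpha+1}=Pw^\alpha$, and take pointwise infima at limit ordinals. By induction $Pw^\alpha\le w^\alpha$, and $w^\alpha$ dominates every member of $H$ below $w$. Since $\Gamma$ is countable, this decreasing sequence becomes constant at a countable stage. Its final value $w^*$ is the greatest member of $H$ below $w$.

The pointwise infimum $w$ of a nonempty minorized subset of $H$ satisfies $Pw\le w$. So $w^*$ is its infimum in $H$, and $H$ is an order complete vector lattice. It is closed in $\ell_\infty(\Gamma)$, and its norm is the order unit norm of $1$. If $\sigma_i$ enumerates $\Gamma$, then $u\mapsto\sum2^{-i}u(\sigma_i)$ is strictly positive.

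For a finite set $F$ of sequences of length $k\ge1$, let $v_F$ be the indicator of the set of their extensions, $F$ included. Since $m$ vanishes on finitely supported sequences, $v_F\in H$. For fixed $k$ these functions have supremum $1$ in $H$. Indeed, an upper bound $u$ is at least $1$ on all levels from $k$ on, and $u=P^ku$.

Suppose that $\psi\ge0$ is $\sigma$-order continuous and $\psi(1)=1$. Choose $F_k$ on level $k$ with $\psi(1-v_{F_k})\le2^{-k-1}$, and let $y_N=\bigwedge_{k\le N}v_{F_k}$. Then $\psi(y_N)\ge1/2$. But $y_N$ vanishes below level $N$, so $y_N\downarrow0$. This is a contradiction. Since the $\sigma$-order continuous functionals form a band, they are all zero. □

Call $g\colon\Omega\to\ell_\infty(\Gamma)$ *tame* if its coordinates are measurable and $\|g(\omega)\|\le\gamma(\omega)$ for some integrable $\gamma\ge1$. We integrate tame mappings coordinatewise. Definition 6.1, applied to the coordinates of $g/\gamma$ and the normalization of $\gamma\,d\mu$, shows that $Pg$ is tame and

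$$\int Pg\,d\mu=P\int g\,d\mu .$$

In particular, a tame mapping into $H$ has its integral in $H$.

LEMMA 6.2. *If $g_N\colon\Omega\to H_+$ is a decreasing sequence of tame mappings and $g(\omega)=\inf g_N(\omega)$, then $g$ is tame and $\int g=\inf\int g_N$. Both infima are taken in $H$.*

*Proof.* Let $w(\omega)$ be the coordinatewise infimum of the $g_N(\omega)$. Then $\bar w=\int w$ is the coordinatewise infimum of the $\int g_N$. By induction on countable $\alpha$, the mapping $\omega\mapsto w(\omega)^\alpha$ is tame and has integral $\bar w^\alpha$. At successors we use the identity above, and at limits dominated convergence.

Choose a countable $\alpha$ with $\bar w^\alpha=\bar w^{\alpha+1}=\bar w^*$. The positive mapping $w(\omega)^\alpha-w(\omega)^{\alpha+1}$ has integral zero, so it vanishes almost everywhere. Therefore $g(\omega)=w(\omega)^\alpha$ almost everywhere, and $\int g=\bar w^*$. □

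THEOREM 6.1. *If a medial limit exists, then the admissible functionals separate the points of $H$, and $H$ has the interchange and Rademacher properties.*

*Proof.* Bochner integrable mappings are tame. By Lemmas 3.1 and 6.2, the evaluations at the points of $\Gamma$ are admissible. This proves the first two assertions.

Since $1$ is a strong unit, it remains to verify the hypothesis of Lemma 3.2 for $e=1$. Fix a unit cube $Q\subseteq R^d$. Consider the product measurable sets $E\subseteq Q\times K_1$ for which $x\mapsto\pi1_{E_x}$ is tame and

$$\int_Q\pi1_{E_x}\,dx=\pi\big(s\mapsto\lambda(E^s)\big).$$

This class contains the measurable rectangles and is closed under proper differences. By Lemma 6.2 it is closed under decreasing countable intersections. So by Dynkin's theorem it is the whole product $\sigma$-algebra.

If all $E^s$ are null, the integral vanishes. As $\Gamma$ is countable, $\pi1_{E_x}=0$ for almost all $x\in Q$. For these $x$ the set $E_x$ is meager. □

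For the scalar form of $(*)$, medial limits are exactly the obstruction.

THEOREM 6.2. *The following are equivalent.*

(1) *There is no medial limit.*

(2) *On every $Y$, the admissible functionals are exactly the positive $\sigma$-order continuous ones.*

(3) *Whenever the admissible functionals separate the points of $Y$, so do the $\sigma$-order continuous ones.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Lemma 6.1 and Theorem 6.1.

Suppose that (2) fails. By Theorem 3.1, there are an admissible $\phi$ and a sequence $y_n\downarrow0$ with $\delta=\lim\phi(y_n)>0$. Put $d_n=y_n-y_{n+1}$. For $c\in\ell_\infty$ let $Sc$ be the order sum of $\sum c_nd_n$, and define

$$m(c)=\delta^{-1}\Big[\phi(Sc)-\sum_nc_n\phi(d_n)\Big].$$

This functional is positive, vanishes on finitely supported sequences, and satisfies $m(1)=1$. So it extends the limit.

Let $c_n\colon\Omega\to[0,1]$ be measurable. The Bochner integrable mappings

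$$g_N(\omega)=\sum_{n<N}c_n(\omega)d_n+y_N$$

decrease to $Sc(\omega)$, and their integrals decrease to $S((\int c_n)_n)$. By Lemma 3.1, $\phi(Sc(\omega))$ is measurable with integral $\phi(S((\int c_n)_n))$. The series in the definition of $m$ commutes with the integral too. Hence $m$ is a medial limit. □

Combining Theorem 5.2, Proposition 5.1, Lemma 6.1 and Theorem 6.1, we reach the announced independence.

COROLLARY. (1) *Consider the order complete Banach lattices with a strictly positive functional. If ZFC is consistent, it does not decide whether, in this class, the interchange property is equivalent to the separation of points by order continuous functionals. The same holds for the Rademacher property.*

(2) *If a supercompact cardinal is consistent, ZFC does not decide whether the order complete Banach lattices with the Rademacher property are exactly those of measure type.*
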